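# LOWER BOUNDS FOR PERIODIC ECONOMIC LOT SIZE PROBLEMS

Claude

*Autonomous unpublished manuscript*

Aggarwal and Park (1993) used Monge arrays to solve the n-period concave cost lot size problem with backlogging in O(n²) time. They asked whether its periodic version can be solved in subcubic time, and whether a second periodic problem, due to Graves and Orlin, can be solved in polynomial time. We show that both answers are negative when cost functions are accessed by evaluation, as in their algorithms. The first problem requires Ω(n³) evaluations, even with randomization and with linear holding and backlogging costs. We also prove a cubic bound for fixed-plus-linear production costs, linear holding costs, unit demands and no backlogging. In this case the smallest exact linear programming formulation and the smallest (min,+) recurrence have size Θ(n³), although the input consists of 3n numbers. For Graves and Orlin's problem, the best possible dependence on the cost parameter p is linear: Ω(pn²) evaluations are necessary, and O(pn³ + n³ lg² n) time suffices. None of these bounds rests on an unproved hypothesis.

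---

In the lot size model of Manne (1958) and Wagner and Whitin (1958), known demands in n periods must be met at minimum cost. When demands and costs are seasonal, it is natural to join the last period to the first and ask for a schedule that can be repeated. Erickson, Monma and Veinott (1987) solved this problem in O(n³) time for concave costs. Graves and Orlin (1985) allowed schedules that repeat only after several cycles, and gave a pseudopolynomial algorithm.

Aggarwal and Park (1993) found that the dynamic programs for these models contain Monge arrays. For finite horizons they obtained O(n²) time with concave costs and backlogging, and O(n lg n) time with fixed-plus-linear costs. The second bound was found independently by Federgruen and Tzur (1991) and by Wagelmans, van Hoesel and Kolen (1992). For the periodic problems, Aggarwal and Park improved one special case of the first and saved a factor of p in the second. Their third and fourth open problems ask for a subcubic algorithm and a polynomial algorithm, respectively. Monge searching continues to give faster finite-horizon algorithms (Papadopoulos 2026), but we know of no published answer to either question.

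This paper proves limits on all three periodic bounds in Aggarwal and Park's Table III. The cubic evaluation bound comes from a cancellation. On a line, the two ends of a production run interact only through that run, and the interaction is an inverse Monge array. On a cycle, they interact a second time through the complementary run, and that interaction is Monge. We arrange for the two to cancel exactly.

The second main result concerns formulations. The finite-horizon problem has exact linear programs of size O(n²) (Barany, Van Roy and Wolsey 1984, Eppen and Martin 1987). Taking one for each place where the cycle can be cut gives size O(n³), and we prove that this is optimal. We use the rectangle covering method of Yannakakis (1991). Its simplest form, the fooling set, cannot give more than (d+1)² for a polytope of dimension d (Fiorini et al. 2013), and here d ≤ 3n. We pass this limit by combining a randomized fooling set with the sunflower lemma. Earlier bounds of a related kind include Kerr's (1970) cubic bound for (min,+) matrix multiplication, which has Θ(n²) inputs, and Dey and Shah's (2022) exponential bound on branch-and-bound trees for lot sizing.

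Section 1 defines the models and lists the results, and Section 2 gives two tools. Sections 3 and 4 prove the cubic bounds. Section 5 treats Graves and Orlin's problem, and Section 6 lists what remains open.

## 1. DEFINITIONS AND RESULTS

### 1.1. Two Periodic Models

Period i has demand $d_i\ge0$. We write $d_{i,j}=d_i+\dots+d_{j-1}$ and $D=d_1+\dots+d_n>0$. *Link i* joins period i to period i+1. A *schedule* consists of production levels $x_i\ge0$ and net stocks $y_i$ on the links, with

$$y_i=y_{i-1}+x_i-d_i .$$

Period i pays $c_i(x_i)$. Link i pays the holding cost $h_i(y_i)$ if $y_i\ge0$, and the backlogging cost $g_i(-y_i)$ otherwise. All cost functions are concave and nondecreasing on $[0,\infty)$ and vanish at 0. *Without backlogging* means that $y_i\ge0$ is required.

In *Erickson, Monma and Veinott's problem*, indices are taken modulo n and the total cost is minimized.

In *Graves and Orlin's problem*, the periods are 1, 2, …, the data repeat every n periods, $y_0=0$, and the long-run average cost per period is minimized. Put

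$$C=\sum_{i=1}^n c_i(d_i),\qquad G=\sum_{i=1}^n g_i,\qquad H=\sum_{i=1}^n h_i .$$

The functions G and H are assumed unbounded, and p is the least positive integer with $C<G(pD)$ and $C<H(pD)$. Without backlogging, the conditions on G are dropped.

In the *evaluation model*, an algorithm is given the demands and may evaluate any cost function at any nonnegative real argument. It may be randomized, and on every instance it must report the optimal cost with probability at least 2/3. Our lower bounds count only the expected number of evaluations on the worst instance. For Erickson, Monma and Veinott's problem they also apply to reporting an optimal schedule, since 2n more evaluations give its cost. Upper bounds charge unit time for each evaluation and arithmetic operation.

### 1.2. Formulations and Recurrences

The *unit demand problem* is Erickson, Monma and Veinott's problem without backlogging, with every $d_i=1$, and with *nearly linear* costs:

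$$c_i(x)=c_i^0+c_i^1x\quad(x>0),\qquad h_i(y)=h_i^1y .$$

Its input is a vector $\theta=(c^0,c^1,h^1)\in\mathbb R_{\ge0}^{3n}$, and its optimal cost is opt(θ). A schedule S costs $\theta\cdot\chi(S)$, where χ(S) lists its setup indicators, production levels and stocks. Let $P_n$ be the convex hull of χ(S) over the arborescent schedules, which are defined in subsection 2.1.

A *linear formulation of size N* consists of

- a polyhedron Q, defined by N inequalities and any number of equations,
- a point $q_S\in Q$ for each arborescent schedule S, and
- an affine function $\ell_\theta$ for each θ ≥ 0,

such that $\ell_\theta(q_S)=\theta\cdot\chi(S)$ and $\min_Q\ell_\theta=\mathrm{opt}(\theta)$. This definition follows Braun, Pokutta and Zink (2015). It includes every extended formulation of $P_n$, that is, every polyhedron that projects onto $P_n$.

A *(min,+) recurrence* is a fixed sequence of quantities $E_1,\dots,E_L$ with $E_L=\mathrm{opt}(\theta)$ for all θ ≥ 0. Each $E_t$ is either the minimum of two earlier quantities, or an affine function of θ plus a fixed nonnegative combination of earlier quantities. Its *size* is the number of minimizations.

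**Table I. Bounds for the Periodic Problems**

| Problem and Cost Structure | Previous Results | Results of This Paper |
|---|---|---|
| Erickson, Monma and Veinott; concave costs | O(n³) time (Erickson, Monma and Veinott) | Ω(n³) evaluations (Theorem 1) |
| The same, with setup costs and one common unit price | O(n²) time (Aggarwal and Park) | Ω(n²) evaluations (Theorem 2) |
| Unit demand problem | Formulations and recurrences of size O(n³) | Size Θ(n³) (Theorem 3) |
| Graves and Orlin; concave costs | O(p²n³) time (Aggarwal and Park) | Ω(pn²) evaluations (Theorem 4); O(pn³ + n³ lg² n) time (Theorem 5) |
| The same, without backlogging | As above | Θ(pn²) evaluations (Theorems 4 and 5) |

## 2. MAIN TECHNIQUES USED

### 2.1. Arborescent Schedules

A *block* (i, k, j), where i ≤ k < j, is a run of periods i, …, j−1 that begins and ends with zero net stock and whose whole demand is produced in period k. Without backlogging we may take k = i. A schedule is *arborescent* if it splits into blocks.

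**Lemma 1.** (See Zangwill 1968 and Erickson, Monma and Veinott 1987.) *Erickson, Monma and Veinott's problem has an optimal schedule that is arborescent. In particular, if the demands are integers, some optimal schedule is integral.*

### 2.2. Dented Parabolas

For a positive integer R, let $\phi_R$ interpolate the values $x(2R-x)$ linearly between x = 0, 1, …, R, and let it equal R² for x ≥ R. Its successive slopes are 2R−1, 2R−3, …, 1, 0.

To *dent* $\phi_R$ at an integer X with 1 ≤ X < R, lower the interpolated value at X by one. The two slopes next to X both become 2R−2X. The dented function is therefore still concave and nondecreasing, and it differs from $\phi_R$ only on (X−1, X+1).

**Lemma 2.** *Suppose that some cost functions of an instance have $\phi_R$ as a summand. Suppose also that there are M pairs (function, X) such that denting only that function at X changes the optimal cost. An algorithm that is correct on all M+1 instances makes at least M/6 expected evaluations on the undented one.*

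**Proof.** Run the algorithm on the undented instance and on a dented one, using the same random bits. With probability at least 1/3 both answers are correct, and hence different. In that event the first run must evaluate the affected function somewhere in (X−1, X+1). One evaluation does this for at most two pairs. Summing over the pairs gives the bound. ∎

## 3. ERICKSON, MONMA AND VEINOTT'S PROBLEM

### 3.1. Concave Costs

Let n ≥ 6 and m = ⌊n/3⌋. Name the periods, in cyclic order,

$$\alpha_1,\dots,\alpha_{m-1},\quad \kappa_1,\dots,\kappa_{n-2m},\quad \beta_0,\dots,\beta_m .$$

Each α period has demand 1 and each κ period has demand 0. The periods $\beta_0,\dots,\beta_{m-1}$ have demand m each, and $\beta_m$ has demand 2m². Thus $D=3m^2+m-1$.

For 0 ≤ a < m, 1 ≤ j ≤ m and 1 ≤ k ≤ n−2m, let S(a, j, k) be the following schedule. Period $\kappa_k$ produces X = a + mj units. These serve the last a of the α periods by backlogging, and $\beta_0,\dots,\beta_{j-1}$ from stock. Period $\beta_j$ produces the other D − X units, which serve $\beta_j,\dots,\beta_m$ and the remaining α periods.

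We build the costs in two layers. The *coarse* layer singles out these schedules. It has

- setup cost 1 in each κ period, and setup cost 2m² − mj in $\beta_j$ for 1 ≤ j ≤ m;
- holding cost 1 per unit on the link entering $\beta_0$;
- a *penalty* of 3m² per unit for producing in $\beta_0$ or an α period, for holding on the link entering $\kappa_1$, and for backlogging on any link that enters or leaves a β period.

In both layers, all costs not mentioned are zero.

**Lemma 3.** *Each S(a, j, k) has coarse cost 2m² + 1. Every other integral schedule has coarse cost at least 2m² + 2.*

**Proof.** The coarse cost of S(a, j, k) is 1 + mj + (2m² − mj).

Consider an integral schedule of coarse cost at most 2m² + 1. This is less than 3m², so the schedule pays no penalty. Let Y be the stock entering $\beta_0$. Then Y ≥ m. No positive stock enters $\kappa_1$, so some κ period produces. If no β period produced, we would have Y ≥ 3m², which is too expensive. Let $\beta_j$ be the first that produces, so that Y ≥ mj.

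These charges already total 2m² + 1. All the listed setup costs are positive, so Y = mj, and only one $\kappa_k$ and this $\beta_j$ produce. Let −a ≤ 0 be the net stock entering $\kappa_1$. The net stock leaving $\beta_m$ is m−1−a, which must be nonnegative. The schedule is therefore S(a, j, k). ∎

The *fine* layer has production cost $\phi_D$ in every κ period, and backlogging cost 2 per unit on every link leaving an α period. For 1 ≤ j ≤ m and b = mj, period $\beta_j$ has setup cost (2b−1)D − b(b−1) and unit price 2D + 1 − 2b. These are nonnegative because 1 ≤ b ≤ D.

**Lemma 4.** *Each S(a, j, k) has fine cost 2D².*

**Proof.** Production in $\kappa_k$ costs 2DX − X². Production in $\beta_j$ costs

$$(2b-1)D-b(b-1)+(2D+1-2b)(D-X)=2D(D-X)+(2b-1)X-b(b-1).$$

The sum of the two is $2D^2-(X-b)^2-(X-b)=2D^2-a(a+1)$. Backlogging costs 2(1 + … + a) = a(a+1). ∎

Our instance charges 2D² + 1 times the coarse cost, plus the fine cost. Fine costs are nonnegative, so by Lemmas 1, 3 and 4 every S(a, j, k) is optimal. Denting the production cost of $\kappa_k$ at a + mj makes S(a, j, k) cheaper and so changes the optimal cost. The m² numbers a + mj are distinct and lie between 1 and D−1, and there are at least m choices of k. Lemma 2 now gives the following theorem.

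**Theorem 1.** *For n ≥ 6, Erickson, Monma and Veinott's problem with backlogging requires at least ⌊n/3⌋³/6 evaluations in the evaluation model. This holds even if all holding and backlogging costs are linear and known to the algorithm. Hence the problem has complexity Θ(n³) in this model.*

The demands, and the costs at integer arguments up to D, are polynomially bounded integers. The hard production costs have Θ(n²) linear pieces each, so the theorem says that a constant fraction of a full table of costs must be read. On a finite horizon, Aggarwal and Park's algorithm reads only O(n²) entries of such a table.

Backlogging is essential here. Without it there are only O(n²) blocks, and O(n²) evaluations give all their costs. The optimum is then the least distance from a node i to node i+n in an acyclic graph on 2n nodes. The all-pairs shortest path algorithm of Alman and Vassilevska Williams (2026, Theorem 2) finds it in $O(n^{2.998})$ expected time.

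### 3.2. A Common Unit Price

Aggarwal and Park's Theorem 7 gives O(n²) time when each production cost is a setup cost plus a common unit price, and holding and backlogging costs are concave and nondecreasing. We match this bound by denting the holding costs.

Let n ≥ 4 and m = ⌊n/2⌋, with unit demands and unit price zero. For m+2 ≤ j ≤ n+1, put

$$s(j)=\sum_{t=1}^m\phi_n(j-1-t),\qquad K=s(n+1).$$

The setup cost is 0 in period 1, K+1 in periods 2, …, m+1, and K − s(j) in each later period j. Links 1, …, m have holding cost $\phi_n$, and holding on links m+1, …, n−1 is free. Holding on link n, and backlogging anywhere, cost K+1 per unit.

An integral schedule of cost at most K does not backlog and does not produce in periods 2, …, m+1. Let j be its first production period after period 1, with j = n+1 if there is none. It pays at least s(j) for holding and at least K − s(j) for setups. So no schedule costs less than K.

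For m+2 ≤ j ≤ n, the schedule with blocks (1, 1, j) and (j, j, n+1) costs exactly K. Denting $h_t$ at j−1−t, for any t ≤ m, makes it cheaper. This gives m(n−m−1) pairs for Lemma 2.

**Theorem 2.** *In the evaluation model, Erickson, Monma and Veinott's problem requires Ω(n²) evaluations even with unit demands, production costs that consist only of setups, linear backlogging costs, and concave nondecreasing holding costs.*

## 4. THE UNIT DEMAND PROBLEM

With nearly linear costs the whole input can be read in linear time, so a different argument is needed. Subsection 4.1 reduces the size of formulations and recurrences to a covering question about schedules with three setups. Subsection 4.2 constructs random cost vectors, and subsection 4.3 uses them to bound every cover.

### 4.1. Triples and Covers

Let n ≥ 18, m = ⌊n/9⌋ and V = {0, …, m−1}. For s = 0, 1, 2, *group s* consists of the periods 3ms + 1 + v, where v ∈ V is the *position* in the group. Group indices are taken modulo 3. A *triple* $w\in V^3$ is identified with the arborescent schedule that produces at position $w_s$ of each group s and nowhere else.

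**Lemma 5.** *Let $f_s,\pi_s:V\to\mathbb R$ be arbitrary functions, and let*

$$F(w)=\sum_{s=0}^2\big(f_s(w_s)+\pi_s(w_s)\,w_{s+1}\big).\tag{1}$$

*For some θ ≥ 0, the optimal arborescent schedules are exactly the triples that minimize F.*

**Proof.** We again use two layers. The coarse setup cost is 2m − v at position v of each group, and 7m outside the groups. The coarse holding cost is 1 per unit on the three links that enter groups. In a triple w, the stock entering group s is $w_s$, so the coarse cost is 6m.

Every other arborescent schedule costs more. This is clear if it produces outside the groups. Otherwise, charge each group for its setups and its entering stock. A group whose first production is at position v is charged at least (2m − v) + v = 2m, and more if it produces twice. A group with no production is charged at least 3m, since its entering stock must last until the next group.

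In a triple w, group s produces $L_s-w_s+w_{s+1}$ units, where $L_0=L_1=3m$ and $L_2=n-6m$. Give position v of group s the fine unit price $\pi_s(v)+K$ and the fine setup cost $f_s(v)-\pi_s(v)(L_s-v)+K$. Here K is large enough to make all of these nonnegative. The fine cost of w is F(w) + (n+3)K. Adding a sufficiently large multiple of the coarse costs gives θ. ∎

A family 𝒯 of sets of triples is a *cover* if it has the following property. Whenever a triple z is not optimal for a vector θ ≥ 0, some T ∈ 𝒯 contains z and contains no triple that is optimal for θ.

The first part of the next lemma is Yannakakis's argument. The second is a direct form of the known passage from dynamic programs to linear programs (Martin, Rardin and Campbell 1990).

**Lemma 6.** *A linear formulation of size N yields a cover with at most N sets. A (min,+) recurrence of size N yields a cover with at most 2N sets.*

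**Proof.** For each inequality of a formulation, take the set of triples w such that the inequality is strict at $q_w$. The minimizers of $\ell_\theta$ form a face of Q, obtained by turning some inequalities into equations. If z is not optimal, then $q_z$ is outside this face, so one of these inequalities is strict at $q_z$. That inequality is tight at $q_w$ for every optimal w.

Now consider a recurrence. A *choice* (t, a) consists of a minimization $E_t$ and one of its arguments $E_a$. It is *tight* at θ if $E_a(\theta)=E_t(\theta)$. A *selection* Γ makes one choice at every minimization, and so turns the output into an affine function $\ell_\Gamma(\theta)$. Induction along the recurrence gives

$$\ell_\Gamma(\theta)-\mathrm{opt}(\theta)=\sum_{(t,a)\in\Gamma}\mu_t\,\big(E_a(\theta)-E_t(\theta)\big),\tag{2}$$

where the $\mu_t\ge0$ depend only on Γ. Call a choice of Γ *essential* if $\mu_t>0$.

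Fix a triple z, and apply Lemma 5 to the function counting the coordinates in which w differs from z. By continuity, $\mathrm{opt}(\theta)=\theta\cdot\chi(z)$ on a nonempty open set of positive vectors. At each point of this set, some selection has only tight choices. Finitely many hyperplanes cannot cover an open set, so some selection $\Gamma_z$ satisfies $\ell_{\Gamma_z}(\theta)=\theta\cdot\chi(z)$ identically.

By (2), z is optimal for θ if and only if all essential choices of $\Gamma_z$ are tight at θ. For each of the 2N choices, take the set of triples z for which it is essential in $\Gamma_z$. A nonoptimal triple has an essential choice that is not tight, and the set belonging to that choice contains no optimal triple. ∎

### 4.2. A Randomized Fooling Set

For triples z and w, the *pattern* of w relative to z is the vector $e\in\{-,0,+\}^3$ with $e_s=\mathrm{sign}(w_s-z_s)$. Write z → w if e is a cyclic rotation of one of

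$$(0,0,+),\quad(0,+,+),\quad(0,+,-),\quad(+,-,-),\quad(-,-,-).\tag{3}$$

These give 13 patterns, and their negatives are the other 13 nonzero patterns. Thus for z ≠ w, exactly one of z → w and w → z holds.

For each z we construct a random nonnegative function $F_z$ of the form (1). It is positive at z, and it vanishes with constant probability at each w with z → w. It is built from the following two tables, where t is an integer.

| ψ(σ, t) | t < 0 | t ≥ 0 |
|---|---|---|
| σ = + | −3t − 1 | 0 |
| σ = 0 | −2t − 1 | t |
| σ = − | 0 | 3t + 1 |

| ω(ε, σ) | σ = − | σ = 0 | σ = + |
|---|---|---|---|
| ε = + | 1 | 3 | 0 |
| ε = 0 | 0 | 0 | 0 |
| ε = − | 1 | 2 | 1 |

Each ψ(σ, t) is a nonnegative integer. It is zero exactly when σ = sign t, or when σ = + and t = 0. For all t,

$$\psi(0,t)=\psi(+,t)+t,\qquad \psi(-,t)=\psi(+,t)+3t+1.\tag{4}$$

Give position v of group s a *label* $\sigma_s(v)$. Put $\sigma_s(z_s)=+$, and draw all other labels independently and uniformly from {−, 0, +}. With e the pattern of w relative to z, define

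$$F_z(w)=3-\sum_{s}\omega\big(e_s,\sigma_s(w_s)\big)+7\sum_s\psi\big(\sigma_s(w_s),\,w_{s+1}-z_{s+1}\big).$$

Each ω term depends only on $w_s$. By (4), each ψ term is a function of $w_{s+1}$, plus an affine function of $w_{s+1}$ whose coefficients depend on $w_s$. So $F_z$ has the form (1).

**Lemma 7.** *For every outcome of the labels:*

a. *$F_z(z)=3$, and $F_z(w)\ge0$ for all w.*

b. *If z → w, and $\sigma_s(w_s)=e_{s+1}$ for each s with $w_s\ne z_s$, then $F_z(w)=0$.*

**Proof.** At w = z both sums vanish. If some ψ term is positive at w, then $F_z(w)\ge3-9+7>0$.

Suppose that all ψ terms vanish. For each s, either $\sigma_s(w_s)=e_{s+1}$, or $\sigma_s(w_s)=+$ and $e_{s+1}=0$. Since ω(ε, +) ≤ ω(ε, 0) for every ε, the sum of the ω terms is at most

$$\omega(e):=\sum_s\omega(e_s,e_{s+1}).$$

Also, $e_s=0$ forces $\sigma_s(w_s)=+$, and hence $e_{s+1}\ne-$. Up to rotation, eight patterns have no 0 followed cyclically by −:

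| e | 000 | 00+ | 0++ | 0+− | +++ | ++− | +−− | −−− |
|---|---|---|---|---|---|---|---|---|
| ω(e) | 0 | 3 | 3 | 3 | 0 | 2 | 3 | 3 |

No entry exceeds 3, which proves part a.

In part b, the ψ terms with $e_s\ne0$ vanish by hypothesis. Those with $e_s=0$ vanish because the label is + and no pattern in (3) has 0 followed by −. The ω terms sum to ω(e), which is 3 for every pattern in (3). ∎

### 4.3. The Size of a Cover

We now show that a set of triples, however large, avoids the zeros of $F_z$ for only a constant expected number of its members z.

We use the sunflower lemma of Erdős and Rado (1960). For k ≥ 2, any family of more than 6(k−1)³ three-element sets contains a *sunflower* of k sets, that is, k sets whose pairwise intersections are all equal. We regard a triple w as the set $\{(0,w_0),(1,w_1),(2,w_2)\}$.

**Lemma 8.** *There is an absolute constant γ such that every set T of triples satisfies*

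$$\sum_{z\in T}\Pr[\,F_z\text{ has no zero in }T\,]\le\gamma .$$

**Proof.** For z ∈ T, let ν(z) be the largest number of triples w ∈ T with z → w whose differences $w\setminus z$ are pairwise disjoint. The condition in Lemma 7b prescribes the labels of the at most three elements of $w\setminus z$. It therefore holds with probability at least 1/27, independently for disjoint differences. Hence

$$\Pr[\,F_z\text{ has no zero in }T\,]\le(26/27)^{\nu(z)} .$$

We claim that at most 6(2r+1)³ members of T have ν(z) = r. Otherwise, 2r+2 of them form a sunflower. The relation → is a tournament on this sunflower, so some member z has z → w for at least r+1 other members w. In a sunflower, the differences $w\setminus z$ are pairwise disjoint. Thus ν(z) ≥ r+1, a contradiction.

The sum is therefore at most

$$\gamma=6\sum_{r\ge0}(2r+1)^3(26/27)^r<\infty. \qquad ∎$$

Let 𝒯 be a cover, and let z be one of the (m−1)m² triples with $z_0\le m-2$. By Lemma 7b, $F_z$ vanishes at $(z_0+1,z_1,z_2)$ with probability at least 1/3. When it does, take the vector θ that Lemma 5 gives for $F_z$. By Lemma 7a, the optimal triples are the zeros of $F_z$, and z is not one of them. So some T ∈ 𝒯 contains z and no zero of $F_z$. Summing over z and applying Lemma 8,

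$$\frac{(m-1)m^2}{3}\le\sum_{T\in\mathcal T}\ \sum_{z\in T}\Pr[\,F_z\text{ has no zero in }T\,]\le\gamma\,|\mathcal T| .$$

By Lemma 6, every linear formulation and every recurrence has size Ω(n³).

For the upper bound, fix a link that carries no stock. The corresponding arborescent schedules are the paths through an acyclic graph with one arc for each of O(n²) blocks, and χ(S) is linear in the path. Join the n graphs at a common source and sink. The unit flows in the resulting graph project onto $P_n$, and its shortest path recurrence computes opt(θ). Both have size O(n³). We have proved the following theorem.

**Theorem 3.** *For the periodic problem with unit demands, nearly linear costs and no backlogging, the smallest linear formulation and the smallest (min,+) recurrence both have size Θ(n³). The polytope $P_n$, of dimension at most 3n, has extension complexity Θ(n³).*

The same problem can be solved in O(n² lg n) time by n calls to Aggarwal and Park's finite-horizon algorithm. That algorithm uses comparisons to decide which array entries to compute. Theorem 3 shows that no fixed (min,+) recurrence or linear formulation retains this saving.

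## 5. GRAVES AND ORLIN'S PROBLEM

The *block graph* has one node for each residue modulo n. Each block (i, k, j) with 1 ≤ i ≤ n is an arc from i to j modulo n. The arc carries the cost of the block and has *length* j − i.

**Lemma 9.** (See Graves and Orlin 1985.) *The optimal average cost equals the minimum ratio of cost to length over the cycles of the block graph. Only blocks of length at most 2(p+1)n are needed.*

To see the length bound, suppose that j − k ≥ (p+1)n. Splitting off the last n periods as one-period blocks costs at most C and saves at least H(pD) > C. The case k − i ≥ (p+1)n is symmetric. An optimal schedule uses one-period blocks until it reaches an optimal cycle, and then repeats that cycle.

### 5.1. A Lower Bound

Given n and p, let R = pn. Take unit demands and, for every i,

$$c_i=\phi_R,\qquad h_i(y)=2y,\qquad g_i(y)=2Ry .$$

Then C = n(2pn−1), H(qD) = 2qn² and G ≥ H. The parameter of this instance is therefore exactly p.

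For integers x ≥ 0 we have $\phi_R(x)+x(x-1)\ge(2R-1)x$, with equality when x ≤ R. A block (i, k, j) with b = k − i and x = j − k costs

$$\phi_R(x+b)+x(x-1)+Rb(b+1)\ \ge\ (2R-1)(x+b).$$

Equality holds if b = 0 and x ≤ R. By Lemma 9, the optimal average cost is 2R − 1.

Now dent $c_k$ at X, where 1 ≤ k ≤ n and 2 ≤ X < R. This leaves C and p unchanged. The block (k, k, k+X), completed to a cycle by one-period blocks, gives a ratio below 2R − 1. This cycle does not backlog, so Lemma 2 applies to both versions of the problem.

**Theorem 4.** *For all positive integers n and p with pn ≥ 3, Graves and Orlin's problem with parameter p requires at least n(pn−2)/6 evaluations in the evaluation model. This holds with or without backlogging, even with unit demands and linear holding and backlogging costs.*

The costs at integer arguments up to R have O(lg(pn)) bits. Thus no algorithm in this model is polynomial in n and the bit length of the costs, even for n = 1.

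### 5.2. An Algorithm Linear in p

For a block (i, k, j), the backlogging and holding costs are

$$B(i,k)=\sum_{t=i}^{k-1}g_t(d_{i,t+1}),\qquad A(k,j)=\sum_{t=k}^{j-1}h_t(d_{t+1,j}).$$

Both are unchanged when their two arguments are shifted by n. We find p with O(pn) evaluations. Running sums then give all entries whose arguments differ by O(pn), in O(pn²) time.

Fix 1 ≤ i ≤ n, i ≤ k < i+n and k < j ≤ k+n. For a, b ≥ 0 and r = a + b, the block (i, k+an, j+rn) costs

$$c_k(d_{i,j}+rD)+B(i,k+an)+A(k-bn,j).\tag{5}$$

Every arc of the block graph arises in this way.

**Lemma 10.** *For fixed i, k and j, the minimum of (5) over a + b = r can be found for all r ≤ 2(p+1) in O(p) total time.*

**Proof.** We have

$$B(i,k+(a+1)n)-B(i,k+an)=\sum_{t=k}^{k+n-1}g_t(d_{i,t+1}+aD),$$

which is nondecreasing in a. Likewise, the increments of A(k−bn, j) are nondecreasing in b. The first term of (5) depends only on r. An optimal split therefore takes the r smallest increments from two sorted lists, and one merge handles every r. ∎

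In O(pn³) time we thus obtain the cheapest block for each start and each relevant length, which leaves O(pn²) arcs. Without backlogging we have k = i, so these arcs are obtained directly with O(pn²) evaluations and time.

It remains to find the minimum ratio λ*. Give each arc the weight (cost) − λ·(length). Then λ* < λ exactly when some cycle has negative weight. We remove parallel arcs by the pairing method of Megiddo (1983).

Pair up parallel arcs, and compute for each pair the value of λ at which its two weights agree. Test the median of these values by running the Bellman-Ford algorithm on the lightest arc for each ordered pair of nodes. For at least half of the pairs, the test identifies an arc that is no lighter than its partner at λ*. Discarding such arcs preserves a cycle of weight zero at λ*, and hence preserves λ*.

Each round removes at least a quarter of the arcs in excess of one per ordered pair of nodes. All rounds together take

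$$O(pn^2+n^3\lg(pn))=O(pn^2+n^3\lg n)$$

time. Loops can then be checked directly. On the remaining graph, which has M ≤ n² arcs, we use the deterministic minimum ratio cycle algorithm of Bringmann, Hansen and Krinninger (2017, Theorem 4.3). It takes $O(M^{3/4}n^{3/2}\lg^2n)=O(n^3\lg^2n)$ time.

**Theorem 5.** *Graves and Orlin's problem with concave nondecreasing costs can be solved deterministically in O(pn³ + n³ lg² n) time. Without backlogging, it can be solved with O(pn²) evaluations in O(pn² + n³ lg² n) time.*

## 6. SOME FINAL REMARKS

In the evaluation model, the first two bounds in Aggarwal and Park's Table III are optimal. In the third, the exponent of p can be reduced from two to one and no further. For linear formulations and (min,+) recurrences, cubic size is already necessary with unit demands and nearly linear costs.

Three questions remain open.

1. With backlogging, Graves and Orlin's problem needs between Ω(pn²) and O(pn³) evaluations. What is the correct dependence on n?

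2. Theorem 3 does not constrain general algorithms. Can Erickson, Monma and Veinott's problem with nearly linear costs be solved in $O(n^{2-\varepsilon})$ time for some ε > 0?

3. Theorem 1 uses demands with Θ(n²) distinct interval sums. With unit demands, O(n²) evaluations determine the cost of every arborescent schedule. Can the case of unit demands, concave costs and backlogging be solved in $O(n^{3-\varepsilon})$ time?
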